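# Combining haplotypers over long windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Different haplotyping methods give different reconstructions of the same genotype. Kääriäinen, Landwehr, Lappalainen and Mielikäinen proposed to combine $l$ reconstructions of $m$ markers by minimizing the total $k$-Hamming distance, which compares haplotype pairs in all windows of $k$ heterozygous markers. They showed that the best input is a 2-approximation, and that the optimum can be found in time exponential in $k$.

We find the exact optimum deterministically in time $m\,2^{O(l\log^5k)}$, and in time $m\,2^{O(\log^4k)}$ for fixed $l$. This cannot be made polynomial, even for $l=18$, unless $\mathrm{FPT}=\mathrm{W[1]}$. We also give a $(1+\varepsilon)$-approximation in time $m\,2^{O(l\log^5(l/\varepsilon))}$, and show that a vote among $r$ of the inputs improves the factor 2 to $1+14/\sqrt r$.

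## 1 Introduction

Genotyping shows which two alleles an individual carries at each marker, but not how they are divided between the two chromosomes. Statistical haplotypers estimate this division. They rest on different models and make different mistakes, so it is useful to run several of them and merge the answers.

Kääriäinen et al. [KLLM07] formulated the merging as a median problem. They introduced the $k$-Hamming distances, which range from the switch distance at $k=2$ to the Hamming distance when one window covers all markers. They proved that selecting the best input loses at most a factor of 2. They also gave exact algorithms, one with a factor $2^k$ in its running time, and one, for the Hamming distance only, with a factor $2^l$ for $l$ haplotypers. Finding an efficient algorithm for long overlapping windows was left open.

In this paper we show that for a fixed number of haplotypers the problem has intermediate complexity. Our main result, Proposition 5, solves it exactly in quasi-polynomial time. Proposition 8 shows that, under standard assumptions, polynomial time is impossible already for 18 haplotypers. Propositions 1 and 6 replace the factor 2 by $1+\varepsilon$ for every window length and every number of haplotypers.

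## 2 Haplotypes and windows

All reconstructions of a genotype agree at the homozygous markers, so we keep only the $n\le m$ heterozygous ones. There the two haplotypes are complementary, and a reconstruction is a vector $x\in\{\pm1\}^n$ taken up to sign.

Let $2\le k\le n$; a larger $k$ gives the same distance as $k=n$. There are $N=n-k+1$ windows. Window $w$ consists of the markers $w,\dots,w+k-1$, and we write $j\in w$ for these markers. In this notation the $k$-Hamming distance of [KLLM07] is
$$d(x,x')=\sum_{w=1}^N\Big(k-\Big|\sum_{j\in w}x_jx'_j\Big|\Big).$$
It satisfies the triangle inequality, by [KLLM07, Proposition 2] applied to each window.

Logarithms are binary, and $z_+=\max\{z,0\}$.

## 3 Voting over long windows

The case of a single window has been studied under another name. For $k=n$, finding the median is the Gale–Berlekamp switching game. Roth and Viswanathan [RV08] proved this game NP-hard, which confirms a suspicion stated in [KLLM07]. Karpinski and Schudy [KS09] gave a randomized approximation scheme for it, with a term $2^{O(1/\varepsilon^2)}$ in the running time.

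Overlapping windows are closely related to gapless minimum error correction, for which Garg and Mömke [GM18] gave a quasi-polynomial approximation scheme. The problem is also a bipartite binary quadratic program. Such programs are solvable in polynomial time when their matrix has fixed rank [PSK15], but the windows make the rank unbounded even for $l=1$. We know of no earlier exact algorithm for general windows that avoids the factor $2^k$ when $l$ is fixed.

We borrow several ideas. Guessing a sample of an optimal solution comes from approximation schemes for dense problems [AKK99], and refining the resulting guess comes from [KS09]. Voting among a few inputs has been analyzed for ordinary consensus strings [LMW02, BBH+05] and for $\ell_1$ medians [CK25]. The main new step here is a refinement that can be repeated until the solution is exactly optimal.

### 3.1 Problem definitions

Write the $l$ input reconstructions as the rows of a matrix. Let $a_j\in\{\pm1\}^l$ be its column at marker $j$, and let $V_w(x)=\sum_{j\in w}x_ja_j$.

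**Problem 1 (Haplotyper voting, HVP [KLLM07]).** Find $x\in\{\pm1\}^n$ that minimizes the total distance to the inputs,
$$\operatorname{cost}(x)=\sum_w\big(lk-\|V_w(x)\|_1\big).$$
The minimum is denoted by $\mathrm{OPT}$.

Proposition 1 of [KLLM07] says that some single input costs at most $2\,\mathrm{OPT}$. A vote among a few inputs does better, whatever $k$, $l$ and $m$ are.

**Proposition 1.** *Let $0\le\varepsilon\le1$. Draw $r$ inputs independently and uniformly, and let $x$ be any $(1+\varepsilon)$-approximate solution of HVP for the drawn inputs. Then*
$$\mathbb E\operatorname{cost}(x)\le\big(1+\varepsilon+14/\sqrt r\big)\,\mathrm{OPT}.$$

*Proof.* We use the following contraction inequality [MZ03]. If $F,t_1,\dots,t_r$ are real functions on a finite set and $\xi_1,\dots,\xi_r$ are independent uniform signs, then
$$\mathbb E\max\Big[F+\sum_i\xi_i|t_i|\Big]\le\mathbb E\max\Big[F+\sum_i\xi_it_i\Big].$$

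Let $x^*$ be optimal. Let $\mathsf P$ and $\mathsf P_r$ denote averages over all inputs and over the drawn inputs, and let $D=\mathsf P\,d(x^*,\cdot)=\mathrm{OPT}/l$. For $\theta>0$ put
$$Y=\max_{x'}\big[(\mathsf P-\mathsf P_r)\big(d(x',\cdot)-d(x^*,\cdot)\big)-\theta\,d(x',x^*)\big].$$
We claim that $\mathbb EY\le16D/(\theta r)$.

Since $Y$ is at most the sum of the corresponding maxima for the individual windows, it suffices to treat one window. Halve all distances. Represent a reconstruction by the set of markers where it differs from $x^*$, choosing its sign so that this set has size at most $k/2$. For an input $A$ and a candidate $X$, let
$$\alpha=|A\cap X|,\qquad \beta=(|A|+|X|-k/2)_+.$$
Their distance is
$$\min\{|A\triangle X|,\ k-|A\triangle X|\}=|A|+|X|-\beta-|\beta-2\alpha|.$$
The term $|A|$ is the distance of the input from $x^*$, and $|X|$ cancels under $\mathsf P-\mathsf P_r$. Symmetrization therefore bounds the expected maximum by
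$$2\,\mathbb E\max_X\Big[\frac1r\sum_i\xi_i\big(\beta_i+|\beta_i-2\alpha_i|\big)-\frac\theta2|X|\Big],$$
where the index $i$ refers to the drawn input $A_i$. By contraction this is at most $4R(\alpha)+4R(\beta)$, where
$$R(h)=\mathbb E\max_X\Big[\frac1r\sum_i\xi_ih_i-\frac\theta8|X|\Big].$$

Both $\alpha$ and $\beta$ are the measure of a set $T(A)\cap U(X)$, where $T(A)$ has measure $|A|$ and $U(X)$ has measure $|X|$. For $\alpha$ use counting measure. For $\beta$ use the intervals $[k/2-|A|,k/2]$ and $[0,|X|]$. Put $Z_u=\frac1r\sum_i\xi_i\mathbf 1[u\in T(A_i)]$. Since $(z-a)_+\le z^2/(4a)$ for $a>0$, in both cases
$$R\le\int\mathbb E(Z_u-\theta/8)_+\,du\le\frac2\theta\int\mathbb EZ_u^2\,du=\frac{2\,\mathsf P|A|}{\theta r}.$$
This proves the claim.

The triangle inequality gives $d(x,x^*)\le3\,\mathsf P_rd(x^*,\cdot)$. Hence
$$\mathsf P\,d(x,\cdot)\le D+Y+(\varepsilon+3\theta)\,\mathsf P_rd(x^*,\cdot).$$
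Take expectations and set $\theta=4/\sqrt{3r}$. ∎

For the algorithms we make the pairing of haplotypes in each window explicit. An *orientation* $\sigma$ assigns a vector $\sigma_w\in\{\pm1\}^l$ to each window. Then $\operatorname{cost}(x)=\min_\sigma C(x,\sigma)$, where
$$C(x,\sigma)=\sum_w\sum_{j\in w}\big(l-x_j\langle a_j,\sigma_w\rangle\big).\tag{1}$$
We also need this problem restricted to some of the markers and windows.

**Problem 2 (Partial voting).** Given a multiset $J$ of markers and a set $W$ of windows, maximize
$$G(x,\sigma)=\sum_{w\in W}\ \sum_{j\in J,\ j\in w}x_j\langle a_j,\sigma_w\rangle,$$
where each copy of a marker has its own variable.

Taking all markers and all windows gives HVP.

### 3.2 Layers and sketches

**Layers.** Cut the markers into blocks of length $k$, numbered from 0. Layer $2t$ consists of the variables $x_j$ of Problem 2 with $j$ in block $t$. Layer $2t+1$ consists of the variables $\sigma_w[i]$ whose window starts in block $t$. Order each layer by position, and let $K\ge\max\{l,2\}$ be an upper bound on the layer sizes. An *end segment* is a prefix or a suffix of a layer.

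Join $x_j$ and $\sigma_w[i]$ by an edge when $j\in w$, and write $u\sim v$ for adjacent variables. Edges join only consecutive layers. Moreover, *the neighbors of a variable in an adjacent layer form an end segment*.

Give the variable $v=x_j$ the vector $b_v=a_j$, and give $v=\sigma_w[i]$ the $i$th unit vector. For $u,v$ in consecutive layers, let $c_{uv}=\langle b_u,b_v\rangle\in\{\pm1\}$. For an assignment $z$ of signs to all variables,
$$G(z)=\sum_{\text{edges }uv}c_{uv}z_uz_v.$$
The *field* at $v$ is $f_v(z)=\sum_{u\sim v}c_{uv}z_u$.

Fix a maximizer $z^*$. For a set $A$ of variables let $\mu(A)=\sum_{v\in A}z^*_vf_v(z^*)$. Every term of this sum is nonnegative, by optimality. For sets $A,B$ in consecutive layers, let $e(A,B)$ be the number of edges between them, and let $S(A,B)$ be the sum of $c_{uv}z^*_uz^*_v$ over these edges. Flipping a set $A_t$ in each layer $t$ changes $G(z^*)$ by
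$$-2\sum_t\mu(A_t)+4\sum_tS(A_t,A_{t+1}).\tag{2}$$

The next proposition limits the number of edges between variables whose fields are small. Its last step is the classical random-sign argument for the Gale–Berlekamp game [BS71].

**Proposition 2.** *For sets $A,B$ in consecutive layers,*
$$e(A,B)\le\sqrt{3l}\,\big(\mu(A)+\mu(B)-S(A,B)\big).$$

*Proof.* By (2) and optimality, $2S(A',B')\le\mu(A')+\mu(B')$ for all $A'\subseteq A$ and $B'\subseteq B$. Given any signs $\xi_v$, split $A$ into $A^+,A^-$ and $B$ into $B^+,B^-$ according to the sign of $\xi_vz^*_v$. Then
$$\sum_{u\in A,\ v\in B,\ u\sim v}c_{uv}\xi_u\xi_v=2S(A^+,B^+)+2S(A^-,B^-)-S(A,B)\le\mu(A)+\mu(B)-S(A,B).$$

Now draw $g\in\{\pm1\}^l$ uniformly and let $\xi_v=\operatorname{sign}\langle g,b_v\rangle$, with $\operatorname{sign}0=1$. By symmetry among the coordinates, each term on the left has expectation $\mathbb E|Z|/l$, where $Z$ is a sum of $l$ independent uniform signs. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{l/3}$. ∎

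**Sketches.** Let $y$ be a current guess for $z^*$. We describe its errors by a small weighted sample in each layer. Put
$$\eta=\frac1{300\lceil\sqrt l\,\rceil},\qquad\lambda=\min\{l,\log K\},\qquad s=\lceil C_0\,l\lambda\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

The *tests* of a layer are the constant function 1 and the functions $v\mapsto y_vc_{uv}$, for $u$ in an adjacent layer. A layer has at most $1+\min\{2K,2^l\}$ distinct tests.

**Definition 1 (Sketch).** A *sketch* of a layer is a list of at most $s(2\log K+1)$ of its variables, each with a weight in $\{1/s,2/s,\dots,K/s\}$. Let $\omega(v)$ be the total weight of $v$ in the list. A subset $R$ of the layer *fits* the sketch if
$$\Big|\sum_{v\in R\cap I}\varphi(v)-\sum_{v\in I}\omega(v)\varphi(v)\Big|\le\eta\,\omega(I)$$
for every end segment $I$ and every test $\varphi$.

A layer has $2^{O(s\log^2K)}$ sketches.

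**Proposition 3.** *Every subset $P$ of a layer fits some sketch.*

*Proof.* Give the elements of $P$ ranks $\rho=1,\dots,|P|$ in order, and group them by the pair $(\lfloor\log\rho\rfloor,\lfloor\log(|P|+1-\rho)\rfloor)$. This gives at most $2\log K+1$ groups of consecutive elements. The group of rank $\rho$ has size at most $\min\{\rho,|P|+1-\rho\}$. An end segment $I$ cuts at most one group, so the groups that meet $I$ have total size at most $2|P\cap I|$.

Consider a group of size $g$. List its elements in order, repeating each $s$ times, and cut the list into $s$ runs of length $g$. Draw one element from each run, independently and uniformly, and give it weight $g/s$.

Fix a test and an initial or final sequence of runs. By Hoeffding's inequality, the sum of the test over the elements drawn from these runs is within $\eta s/8$ of its mean, except with probability $2e^{-\eta^2s/128}$. There are $2s$ such sequences and $2^{O(\lambda)}$ tests, and $\log l=O(\lambda)$. For large $C_0$, some outcome therefore satisfies all these bounds.

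An end segment cuts at most one run. The error within the group is thus at most $(g/s)(\eta s/8+2)\le\eta g/4$, and it is zero if the segment misses the group. Summing over the groups bounds the error on $I$ by $\eta|P\cap I|/2$. The constant test then gives $\omega(I)\ge|P\cap I|/2$, so $P$ fits. ∎

**Refinement.** Given $y$ and a sketch for every layer, a *round* performs the following steps in all layers simultaneously.

1. Estimate the fields of $z^*$ by
$$\tilde f_v=f_v(y)-2\sum_{u\sim v}\omega(u)\,y_uc_{uv}.$$
2. Among the subsets $R$ of the layer that fit its sketch, choose one minimizing $\sum_{v\in R}y_v\tilde f_v$. Break ties by a fixed rule, and take $R=\emptyset$ if no set fits.
3. Flip $y$ on $R$.

Step 2 takes time $K^{O(l)}$. Indeed, the conditions for an end segment $I$ depend on $R$ only through the pair $\big(|R\cap I|,\sum_{v\in R\cap I}y_vb_v\big)$, which has at most $(2K+1)^{l+1}$ values. Try each value of this pair for the whole layer, and run a dynamic program from left to right whose state is the pair for the current prefix. The pair for the complementary suffix is the difference.

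Let $P_t$ be the set of variables in layer $t$ where $y$ differs from $z^*$. We measure progress by the number of edges between errors:
$$E=\max_te(P_t,P_{t+1}).$$

**Proposition 4.** *Suppose that each $P_t$ fits the sketch of its layer. Then the error sets $P'_t$ after the round satisfy*
$$\mu(P'_t)\le32\eta E\qquad\text{and}\qquad e(P'_t,P'_{t+1})\le E/2.$$

*Proof.* Let $R_t$ be the set flipped in layer $t$, so that $P'_t=P_t\triangle R_t$. For an end segment $I$ of this layer, the constant test gives $\omega(I)\le2|P_t\cap I|$ and $|R_t\cap I|\le3|P_t\cap I|$. Hence $|P'_t\cap I|\le4|P_t\cap I|$. Since neighborhoods are end segments,
$$e(P'_t,B)\le4\,e(P_t,B)\tag{3}$$
for every set $B$ in an adjacent layer.

We have $z^*_v=y_v$ on $R_t\setminus P_t$, and $z^*_v=-y_v$ on $P_t\setminus R_t$. Thus, for any numbers $h_v$,
$$\sum_{v\in P'_t}z^*_vh_v=\sum_{v\in R_t}y_vh_v-\sum_{v\in P_t}y_vh_v.\tag{4}$$

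For $v$ in layer $t$, the true field $f_v(z^*)$ is obtained from the formula for $\tilde f_v$ by replacing $\omega$ with the indicator function of the errors. As the errors fit the sketches,
$$|f_v(z^*)-\tilde f_v|\le4\eta\big(e(\{v\},P_{t-1})+e(\{v\},P_{t+1})\big).$$
The set $P_t$ was a candidate in step 2, so (4) gives $\sum_{v\in P'_t}z^*_v\tilde f_v\le0$. Together with (3), this yields
$$\mu(P'_t)\le4\eta\big(e(P'_t,P_{t-1})+e(P'_t,P_{t+1})\big)\le32\eta E.$$

Next let $u$ be in layer $t+1$, with neighborhood $I$ in layer $t$. The sets $R_t$ and $P_t$ fit the same sketch, so (4) gives
$$\Big|\sum_{v\in P'_t\cap I}z^*_vc_{uv}\Big|\le2\eta\,\omega(I)\le4\eta\,e(P_t,\{u\}).$$
Summing over $u\in P'_{t+1}$ and using (3), we get $|S(P'_t,P'_{t+1})|\le16\eta E$. Proposition 2 now gives
$$e(P'_t,P'_{t+1})\le\sqrt{3l}\,(32+32+16)\,\eta E\le E/2.\qquad∎$$

### 3.3 Algorithms and complexity

**Exact solutions.** The right sketches are not known. However, few rounds are needed and each round is local, so dynamic programming can search through all choices of sketches.

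**Proposition 5 (Main result).** *Problem 2 with $L$ layers can be solved deterministically in time $L\,2^{O(l\lambda\log^4K)}$. Consequently, HVP for the $k$-Hamming distance can be solved exactly in time*
$$m\,2^{O(l\,\min\{l,\log k\}\,\log^4k)}.$$
*This is at most $m\,2^{O(l\log^5k)}$ for all $l$, and it is $m\,2^{O(\log^4k)}$ for fixed $l$.*

*Proof.* Start from the all-ones assignment and perform $T=\lfloor2\log K\rfloor+2$ rounds. By Proposition 3, the sketches can be chosen, round by round, so that Proposition 4 always applies. Initially $E\le K^2$, so $E=0$ after $T-1$ rounds. After the last round the error sets therefore have $\mu(P_t)=0$ and no edges between them. By (2), the final assignment is optimal.

It remains to find sketches for which the final assignment has the largest value of $G$. Call the $T$ sketches of a layer its *label*. A layer has $2^{O(Ts\log^2K)}$ labels.

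In each round, the new values in a layer depend only on the old values and the sketches in that layer and its two neighbors. Hence the final values in layer $t$ depend only on the labels of layers $t-T,\dots,t+T$. They can be computed from these labels in time $K^{O(l)}$.

The final value of $G$ is thus a sum of at most $L$ terms, each depending on at most $2T+2$ consecutive labels. A dynamic program whose state is the last $2T+1$ labels maximizes this sum in time
$$L\,2^{O(T^2s\log^2K)}=L\,2^{O(l\lambda\log^4K)}.$$
Every choice of labels produces a valid assignment, so the assignment found is optimal.

For HVP with $l\le k$, take $K=lk\le k^2$. For $l>k$, the $O(2^kklm)$-time algorithm of [KLLM07] is within the stated bound. ∎

The dependence on $k$ is therefore $2^{o(k)}$ whenever $l=o(k/\log^5k)$. It also follows that HVP with polylogarithmically many haplotypers is not NP-hard, unless every problem in NP can be solved in quasi-polynomial time.

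**Approximate solutions.** If a small error is allowed, we can run the exact algorithm on a thinned instance. This removes $k$ from the running time.

**Proposition 6.** *For $0<\varepsilon\le1/2$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $m\,2^{O(l\log^5(l/\varepsilon))}$.*

*Proof.* Let $C(\sigma)=\min_xC(x,\sigma)$. The best $x$ for a given $\sigma$ is found marker by marker, so it suffices to find $\sigma$ with $C(\sigma)\le(1+\varepsilon)\mathrm{OPT}$. Let $(x^*,\sigma^*)$ minimize (1).

*Thinning the windows.* For an integer $c<k/2$, cut the windows into cells of $c$ consecutive windows, the last possibly shorter. Let $W$ consist of the first window of each cell. Let $\sigma^\dagger$ agree with $\sigma^*$ on $W$ and be constant on cells.

Each coordinate of $V_w(x^*)$ changes by at most 2 from one window to the next. So $\sigma^\dagger_w[i]\ne\sigma^*_w[i]$ implies $|V_w(x^*)[i]|\le2c$, and hence
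$$C(\sigma^\dagger)\le\frac{k+2c}{k-2c}\,\mathrm{OPT}.\tag{5}$$

If $N\le\varepsilon k/8$, take $c=N$ and try all $2^l$ constant orientations. Otherwise let $\delta=c_0\varepsilon^2/l$, where $c_0$ is a small absolute constant. If $\delta k<1$, apply Proposition 5 directly. In the remaining case let $c=\lfloor\delta k\rfloor$.

*Thinning the markers.* Cut the markers into cells of length $c$ as well. From each full cell $Z$ choose a multiset $\hat Z$ of $q=O(\delta^{-2}l\log(1/\delta))$ markers such that
$$\Big|\frac1c\sum_{j\in Z}|\langle a_j,y\rangle|-\frac1q\sum_{j\in\hat Z}|\langle a_j,y\rangle|\Big|\le\delta l\qquad\text{for all }y\in[-1,1]^l.\tag{6}$$
It is enough to achieve error $\delta l/2$ on a grid of mesh $\delta/4$. A random multiset does so with positive probability, by Hoeffding's inequality and a union bound. The method of conditional probabilities [Rag88] finds one in time $c\,(1/\delta)^{O(l)}$. For an incomplete last cell put $\hat Z=\emptyset$.

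Solve Problem 2 for $W$ and the union of the multisets $\hat Z$. Its layers have size $(l/\varepsilon)^{O(1)}$, so Proposition 5 gives the stated time. Extend the optimal orientation to be constant on cells, and call the result $\sigma^\circ$.

*Comparing the instances.* Let $C_Z(\sigma)$ be the contribution of the markers of $Z$ to $C(\sigma)$. Let $C'_Z(\sigma)$ be $c^2/q$ times the corresponding contribution of $\hat Z$ when only the windows in $W$ are used. Both are nonnegative. If $\sigma$ is constant on cells, then
$$|C_Z(\sigma)-C'_Z(\sigma)|=O(\delta lck).\tag{7}$$

To see this, note that marker $j$ contributes $l\,|\{w:j\in w\}|-|\langle a_j,\sum_{w\ni j}\sigma_w\rangle|$ to $C(\sigma)$. Fix $j_0\in Z$ and let $y=\frac1k\sum_{w\ni j_0}\sigma_w$. For each $j\in Z$, both $\sum_{w\ni j}\sigma_w$ and $c\sum_{w\in W,\,w\ni j}\sigma_w$ are within $4c$ of $ky$ in every coordinate. The same estimates hold for the numbers of windows. Now (6) gives (7). For an incomplete last cell we have $C_Z\le lc^2$ and $C'_Z=0$.

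For each marker cell $Z$, choose an interval $U$ of windows that is a union of cells, contains all windows meeting $Z$, and has size between $\varepsilon k/8$ and $2k$. Call $Z$ *good* if $\sigma^\circ=\sigma^\dagger$ throughout $U$ or $\sigma^\circ=-\sigma^\dagger$ throughout $U$. For a good cell, $C_Z$ takes the same value at the two orientations, and so does $C'_Z$.

Suppose that $Z$ is not good, and let $\mathcal B$ be the set of the $O(k/c)$ marker cells that meet a window of $U$. We claim that
$$\sum_{Y\in\mathcal B}\big(C_Y(\sigma^*)+C_Y(\sigma^\dagger)+C_Y(\sigma^\circ)\big)=\Omega(\varepsilon k^2).\tag{8}$$
There are three cases.

- If $\sigma^\dagger$ is not constant on $U$, then neither is $\sigma^*$. Hence $|V_w(x^*)[i]|\le2$ for some $w\in U$ and some $i$. At least $\varepsilon k/16$ windows of $U$ lie within distance $\varepsilon k/16$ of $w$, and $x^*$ pays at least $k/2$ in each of them.
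- If $\sigma^\circ$ is not constant on $U$, the same argument applies in the thinned instance. There a window contains at least $qk/(2c)$ markers, and its sum in any row changes by at most $4q$ between consecutive windows of $W$. So at least $\varepsilon k/(16c)$ windows of $W\cap U$ cost at least $qk/(4c)$ each. This gives $\sum_{Y\in\mathcal B}C'_Y(\sigma^\circ)\ge\varepsilon k^2/64$. By (7), passing to $C_Y$ loses only $O(\delta lk^2)$.
- If both are constant on $U$, then there are rows $i,i'$ such that $\sigma^\circ[i]\sigma^\circ[i']\ne\sigma^\dagger[i]\sigma^\dagger[i']$ on $U$. At each marker, these two rows disagree under one of the two orientations. That orientation pays at least 2 for the marker in each window of $U$ containing it. The total is at least $2k|U|$.

This proves (8). Each marker cell belongs to $\mathcal B$ for $O(k/c)$ choices of $Z$. Since $C(\sigma^*)\le C(\sigma^\dagger)$, the number of cells that are not good is
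$$O\Big(\frac{C(\sigma^\circ)+C(\sigma^\dagger)}{\varepsilon ck}\Big).$$
Optimality in the thinned instance gives $\sum_ZC'_Z(\sigma^\circ)\le\sum_ZC'_Z(\sigma^\dagger)$. Applying (7) to the cells that are not good, we obtain
$$C(\sigma^\circ)-C(\sigma^\dagger)\le O(\delta l/\varepsilon)\,\big(C(\sigma^\circ)+C(\sigma^\dagger)\big).$$
For small $c_0$, this and (5) give $C(\sigma^\circ)\le(1+\varepsilon)\mathrm{OPT}$. ∎

For fixed $l$, polynomial time thus suffices for the ratio $1+2^{-(\log m)^{1/5}}$. For unrestricted $l$, apply Proposition 6 to $r=O(\varepsilon^{-2})$ random inputs. By Proposition 1, this gives expected ratio $1+\varepsilon$ in time $m\,2^{O(\varepsilon^{-2}\log^5(1/\varepsilon))}$. Trying all $l^r$ samples and keeping the best result gives a deterministic polynomial-time approximation scheme.

**Hardness for 18 haplotypers.** We now show that Proposition 5 cannot be improved to polynomial time for all fixed $l$. The reduction passes through an intermediate problem.

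**Problem 3 (Window program).** There are integer variables $y_v\in[-M,M]$, each with a rational position $\pi_v>0$ and a signature $b_v\in\{\pm1\}^4$. There are terms $\tau$, each with a rational start $\pi_\tau>0$ and a coordinate $i_\tau$. Let $I_\tau$ be the set of variables in the interval $(\pi_\tau,\pi_\tau+1)$; no variable lies at an endpoint. Maximize
$$\Phi(y)=\sum_v\phi_v(y_v)+\sum_\tau\psi_\tau(V_\tau),\qquad V_\tau=\sum_{v\in I_\tau}b_v[i_\tau]\,y_v.$$
The functions are integer-valued and given by tables. Each $\phi_v$ is concave and each $\psi_\tau$ is convex.

The *size* of a window program is the length of its description, with $M$ and the table entries written in unary.

**Proposition 7.** *A window program can be transformed, in time polynomial in its size, into an instance of HVP with $l=18$ such that any optimal solution yields a maximizer of $\Phi$.*

*Proof.* *Reduction to hinges.* Replace each $y_v$ by half the sum of $2M$ signs. These have signature $b_v$ and distinct positions very close to $\pi_v$. Assign the successive increments of $\phi_v$ to these signs, and let a sign earn its increment when it equals $+1$. The increments are nonincreasing, so the best total for a given $y_v$ is $\phi_v(y_v)-\phi_v(-M)$.

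An integer-valued convex function of $V$ on an integer interval is an integer affine function plus a sum of functions $(\theta-V)_+$, whose multiplicities are its second differences. Up to a constant, the doubled objective therefore becomes an integer linear form in the signs plus a sum of *hinges*
$$\Big(\theta_\tau-\sum_{v\in I_\tau}b_v[i_\tau]\,x_v\Big)_+,\qquad|\theta_\tau|\le|I_\tau|,\quad\theta_\tau\equiv|I_\tau|\pmod2.$$
From here on, $v$ ranges over the signs and $\tau$ over the hinges.

Extend each signature to eight coordinates by appending its negative. Perturb the positions so that their fractional parts are distinct. A hinge with $\theta_\tau=|I_\tau|$ is affine. Two such hinges in opposite coordinates, starting just before and just after $\pi_v$, sum to a constant plus $x_v$ or $-x_v$, as we choose. So the linear form can also be written with hinges.

We are left with maximizing a sum $H(x)$ of $q$ hinges in $p$ signs, where $p$ and $q$ are polynomially bounded. We may assume that $p,q\ge1$. After another perturbation, all $p+q$ positions and starts have distinct fractional parts.

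*The matrix.* Put $Q=500p^2q$ and $h_\tau=p+(\theta_\tau-|I_\tau|)/2$, so that $0\le h_\tau\le p$. A *block* consists of $p$ header columns, followed by one slot for each sign and each hinge, in the order of their fractional parts. The slot of a sign has one column, and the slot of a hinge $\tau$ has $2h_\tau+Q$ columns. Let $k$ be the length of a block. Concatenate blocks $0,1,\dots,L$, where $L$ is an integer exceeding all positions and interval endpoints.

There are eight *working rows*. Initially each has $+1$ in the headers and in the slots of signs. In the slot of $\tau$, each has a run of $h_\tau$ entries $+1$, then $Q$ alternating entries, then a run of $h_\tau$ entries $-1$. Every window now has sum $2p$ in every working row. Make two changes:

- For each sign $v$, replace its column in block $\lfloor\pi_v\rfloor$ by $b_v$. Call these $p$ columns *free* and all others *frozen*.
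- For each hinge $\tau$, negate its two runs in row $i_\tau$ in all blocks after $\lfloor\pi_\tau\rfloor$.

Finally add ten *anchor rows*, equal to $+1$ on the frozen columns. Five of them are $+1$ on all free columns, and the other five are $-1$ there. HVP asks us to maximize $\sum_w\|V_w(x)\|_1$.

*An optimum is constant on the frozen columns.* Let $x$ be optimal. In window $w$, let $p_w$ be the number of free columns. Let $F_w$ be the sum of $x$ over the frozen columns, and let $u_w$ be the number of frozen columns carrying the less frequent sign. Thus $|F_w|=k-p_w-2u_w$.

The anchors contribute $10\max\{|F_w|,|Y_w|\}$, where $Y_w$ is the sum of $x$ over the free columns of $w$. Compared with the all-ones vector, $x$ therefore gains at most $10p_w-20u_w$ from the anchors. It gains at most $16(u_w+p_w)$ from the working rows, because within $w$ it differs from a constant vector in at most $u_w+p_w$ places. Optimality gives
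$$4\sum_wu_w\le26\sum_wp_w\le26pk.$$

The number $u_w$ changes by at most 1 between consecutive windows. If some $u_w\ge k/4$, then $\sum_wu_w\ge k^2/64$, and so $k\le416p$. This contradicts $k>Q$. Hence $|F_w|>k/2-p>p+1$ for all $w$. Since $F_w$ changes by at most 2 in each step, its sign is constant, and we may assume it is positive.

Changing a frozen entry of $x$ from $-1$ to $+1$ would now gain 20 and lose at most 16 in every window containing it. So all frozen entries are $+1$.

*The value on the free columns.* When the frozen entries are $+1$, the anchors contribute a constant. A working row $i$ has
$$V_w[i]=2p-p_w+\sum_{v\text{ free in }w}b_v[i]\,x_v-\Delta_{w,i},$$
where $\Delta_{w,i}$ comes from the negated runs.

The changes in the two runs of $\tau$ cancel, or are absent, unless $w$ starts in the slot of $\tau$ in block $\lfloor\pi_\tau\rfloor$. In that case the free columns of $w$ are those of $I_\tau$, and $0\le\Delta_{w,i_\tau}\le2h_\tau$. For the $Q$ windows that start in the alternating part we have $\Delta_{w,i_\tau}=2h_\tau$, so $(-V_w[i_\tau])_+$ is exactly the hinge $\tau$. In all cases $(-V_w[i])_+\le\Delta_{w,i}\le2p$.

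The sum of $V_w[i]$ over the working rows does not depend on the free signs, since the coordinates of the signatures come in opposite pairs. Using $|V|=V+2(-V)_+$, we find that the objective equals a constant, plus $2Q\,H(x)$, plus a remainder from the windows that start in the runs. The remainder lies in $[0,8p^2q]$. As $H$ is integer-valued and $2Q>8p^2q$, every optimum maximizes $H$. ∎

For a quantitative bound we use the Satisfiability Hypothesis of Stearns and Hunt. It is equivalent to the statement that for no $\delta>0$ can 3SAT on formulas with $s$ variables and clauses in total be decided in time $2^{O(s^{1-\delta})}$ [MIT26, Lemma 2.1].

**Proposition 8.** *Whether a graph on $\nu$ vertices has a clique of size $r$ can be decided in time $(\nu r^r)^{O(1)}$ with one call to HVP with $l=18$. Consequently, for $l=18$ and $k$ given in the input:*

1. *HVP has no polynomial-time algorithm and no fully polynomial approximation scheme, unless $\mathrm{FPT}=\mathrm{W[1]}$.*
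2. *Under the Satisfiability Hypothesis, HVP cannot be solved in time $2^{O((\log m)^{2-\delta})}$ for any $\delta>0$.*

*Proof.* We build a window program in which $r$ integers travel along wires to a last level, where all pairs are compared.

Assume $r\ge2$. Give vertex $u\in\{1,\dots,\nu\}$ the code $u+3\nu u^2$. The sum of the codes of $u$ and $u'$ determines $u+u'$ and $u^2+u'^2$, and hence the multiset $\{u,u'\}$. The code of an edge is the sum of the codes of its ends.

*Variables.* For each pair $c<c'$ in $\{1,\dots,r\}$, create four consecutive *wires* with *sources* $c,c',c,c'$. Number all wires $\gamma=1,\dots,\Gamma$, where $\Gamma=2r(r-1)$. Let $L=r+1$.

A wire $\gamma$ with source $c$ has six variables on each level $t=c,\dots,L$, at the positions
$$t+\frac{\gamma+4^{-t}o}{\Gamma+1},\qquad o=-1,\ -\tfrac13,\ -\tfrac14,\ \tfrac14,\ \tfrac13,\ 1.\tag{9}$$
Its variables on level $c$ are *source variables*. Each level $c\le r$ has $g=12(r-1)$ source variables.

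Let $\rho(t)$ be 1 for odd $t$ and 2 for even $t$. The six signatures of a wire on level $t$ have the pattern $(+,-,-,+,+,-)$ in coordinate $\rho(t)$, and $(+,+,+,-,-,-)$ in coordinate $\rho(t-1)$. Coordinates 3 and 4 are as follows.

- Source variables have $(+,+)$.
- On levels $c<t<L$, the first three variables have $(+,-)$ and the last three have $(-,+)$.
- On level $L$, the variables of the four wires of a pair have $(-,-)$, $(-,+)$, $(+,+)$ and $(+,-)$, respectively.

*Terms.* Put $D=2000\Gamma^3$ and $B=144\Gamma^2D$.

For each wire and each of its levels $t<L$, add three *transport terms* in coordinate $\rho(t)$. They start at the points (9) with $o=-\frac12,0,\frac12$, and their functions are $(D+3)V^2$, $2DV^2$ and $(D+3)V^2$. Of their own wire, they contain the last 5, 3 and 1 variables on level $t$, and the first 0, 3 and 6 variables on level $t+1$.

For each $c\le r$, add two *source terms* $BV^2$ on the interval $(c,c+1)$, in coordinates 3 and 4. Write the sum of all transport and source terms as $y^{\mathsf T}Ay$, with $A$ symmetric.

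*The intended solutions.* Let $\kappa_c$ be the vector that equals $D^{L-t}$ on level $t$ of every wire with source $c$, and 0 elsewhere. We compute $A\kappa_c$. A term $aV_\tau^2$ contributes $aV_\tau(\kappa_c)\,b_v[i_\tau]$ at each $v\in I_\tau$.

On each level, a transport term contains all or none of the six variables of any other wire. Their signs in its coordinate sum to zero. Hence $V_\tau(\kappa_c)=0$ unless the term belongs to a wire with source $c$.

For such a wire on level $t$, the three sums are $D^{L-t}(-1,\,1+3/D,\,-1)$. Multiplied by the coefficients of the terms, they become
$$(D+3)\,D^{L-t}\,(-1,2,-1).$$
These add up to zero. A variable of another wire lies in all three intervals or in none, so it receives nothing. The wire itself receives $(D+3)D^{L-t}$ times $(0,1,1,1,1,0)$ on level $t$, and the same number times $(1,1,1,1,1,1)$ on level $t+1$.

The source terms on levels other than $c$ have $V_\tau(\kappa_c)=0$. Both source terms on level $c$ have $V_\tau(\kappa_c)=gD^{L-c}$. Together they contribute $2BgD^{L-c}$ at the source variables of that level, and 0 elsewhere.

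Define $d_v=2Bg$ for source variables and $d_v=D(D+3)$ for the others. Then add $D+3$ to $d_v$ if $v$ is one of the four middle variables of its wire on a level below $L$. We have shown that $(A\kappa_c)_v=d_v\kappa_c[v]$ for all $v$ and $c$. Thus every $\kappa_c$ lies in the kernel of the quadratic form
$$\Psi(y)=y^{\mathsf T}Ay-\sum_vd_vy_v^2.$$

*All other vectors have negative value.* Subtracting a combination of the $\kappa_c$ from $y$ does not change $\Psi(y)$. So we may assume that the source variables sum to zero on each level. Write $y=y'+y''$, where $y'$ is the part on the source variables.

A transport term has at most $12\Gamma$ variables and coefficient at most $2D$, and each variable occurs in at most $6\Gamma$ transport terms. By the Cauchy–Schwarz inequality, these terms total at most $B\|y\|^2$. The source terms now depend only on $y''$, and they total at most $12\Gamma B\|y''\|^2$. Therefore
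$$\Psi(y)\le(B-2Bg)\|y'\|^2+(B+12\Gamma B-D^2)\|y''\|^2.$$
Both coefficients are negative. So $\Psi=0$ on the span of the $\kappa_c$, and $\Psi\le-1$ at every integer vector outside it. At an integer vector $\sum_cX_c\kappa_c$ of the span, the $X_c$ are the values on level $L$, so they are integers.

*Checking the clique.* For each pair $c<c'$, let $\gamma$ be the second of its four wires. Add two terms starting at $L+(\gamma+\frac12)/(\Gamma+1)$, in coordinates 3 and 4. On the span, their sums are $6(X_c+X_{c'})$ and $6(X_c-X_{c'})$, because the four wires of each later pair cancel. Give them the functions
$$V^2-\mathbf 1[V/6\text{ is not an edge code}]\qquad\text{and}\qquad V^2.$$
Both are convex on the integers. To one level-$L$ variable on each of the last two wires of the pair, give the concave function
$$-72y^2-\mathbf 1[y\text{ is not a vertex code}].$$

Let $F$ be the sum of these additions over all pairs. On the span the quadratic parts cancel. So $F\le0$ there, with equality exactly when $X_1,\dots,X_r$ are the codes of the vertices of an $r$-clique.

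Take $M=4\nu^3D^L$ and $\Phi=\Lambda\Psi+F$, where $\Lambda=(rM)^{O(1)}$ is an integer exceeding $|F|$ on the whole box. Then $\max\Phi=0$ if an $r$-clique exists, and $\max\Phi<0$ otherwise. The program has size $(\nu r^r)^{O(1)}$, and Proposition 7 completes the reduction.

*Consequences.* Clique parameterized by $r$ is W[1]-complete [DF95]. Costs in HVP are integers at most $lm^2$, so a fully polynomial approximation scheme would give an exact polynomial-time algorithm. This proves statement 1.

For statement 2, split the clauses of a 3SAT formula of size $s$ evenly into $r=\lceil\sqrt s\,\rceil$ groups. Take as vertices the satisfying assignments of each group, restricted to the variables occurring in it. Join consistent assignments of different groups. This graph has $2^{O(\sqrt s)}$ vertices, and it has an $r$-clique exactly when the formula is satisfiable. The reduction takes time $2^{O(\sqrt s\log s)}$, so $\log m=O(\sqrt s\log s)$. An algorithm as in statement 2 would then contradict the hypothesis. ∎

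## 4 Conclusions

Exact haplotyper voting does not need time exponential in the window length when the number of haplotypers is small. For fixed $l$, the factor $2^k$ of [KLLM07] can be replaced by $2^{O(\log^4k)}$. Overlapping windows are still harder than a single window: the Hamming case is fixed-parameter tractable in $l$, while the general case has no polynomial-time algorithm for $l=18$ unless $\mathrm{FPT}=\mathrm{W[1]}$. For every $l$, the factor 2 obtained by selecting an input can be lowered to $1+\varepsilon$ in polynomial time.

Several questions remain. First, for fixed $l\ge18$ and under the Satisfiability Hypothesis, the best power of $\log m$ in the exponent lies between 2 and 4, and we have not determined it. Second, the lower bound does not cover $3\le l\le17$, which includes the six haplotypers used in [KLLM07]. Third, the constants in our algorithms are large. It would be useful to know whether much smaller sketches suffice on real genotype data.
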